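# A short proof of factorization stability for multi-type interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Wang, Lu and Maggioni recover the network and the kernels of a multi-type interacting particle system by factorizing an estimated embedding matrix. We give a short, self-contained proof of their stability theorem for this factorization. The key observation is that the least-squares step cannot make the Frobenius norm of the estimated network exceed that of the true one, and that the difference of the squared norms is exactly the squared residual. With a product rule for differences, this yields all three error bounds, under weaker hypotheses and with smaller constants. One exponent in the printed network bound needs correction, as a two-agent example shows.

## 1 Introduction

An interacting particle system is specified by which agents influence one another and by the laws of that influence. When several laws are present, an estimator must also decide which law acts on each edge.

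Lang, Wang, Lu and Maggioni [1] infer all of these from trajectories in three stages: matrix sensing, clustering and factorization. Their main theorem, [1, Theorem 4.13], converts the error of the first stage into errors for the kernels and the network. Its proof uses pseudo-inverses, perturbation of singular values, two applications of the mean value theorem and two geometric lemmas.

In this note, we derive the theorem from two elementary identities.

### 1.1 Problem statement

The model in [1] is
$$
dX^i_t=\sum_{j\ne i}a_{ij}\Phi_{\kappa_{ij}}(X^j_t-X^i_t)\,dt+\sigma\,dW^i_t,\qquad i\in[N].
$$
The *graph matrix* $\mathbf a$ is nonnegative, with zero diagonal and rows of unit Euclidean norm. Each pair has a *type* $\kappa_{ij}\in[Q]$. The kernel $\Phi_q$ has a nonzero coefficient vector $\mathbf c^{(q)}\in\mathbb R^K$ in a basis that is orthonormal in $L^2(\rho)$, where $\rho$ is the distribution of pairwise differences. Kernel errors in $L^2(\rho)$ therefore equal Euclidean errors of the coefficients.

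The *embedding matrix* $\mathbf Z$ has one row for each pair $i\ne j$, namely
$$
\mathbf Z_{ij}=a_{ij}\,\mathbf c^{(\kappa_{ij})}.
$$
Suppose that each row of $\mathbf Z^*$ is known to within $\varepsilon$ and that the types are assigned correctly. The problem is to bound the errors in the recovered graph and kernels.

### 1.2 Overview of the proof

The factorization determines the kernel norms from a least-squares problem. The first identity says that its residual $\mathbf r$ satisfies
$$
\|\mathbf a^*\|_F^2-\|\widehat{\mathbf a}\|_F^2=\|\mathbf r\|^2. \tag{1.1}
$$
The second is the product rule, valid for scalars $s,t$ and vectors $\mathbf x,\mathbf y$:
$$
2(s\mathbf x-t\mathbf y)=(s+t)(\mathbf x-\mathbf y)+(s-t)(\mathbf x+\mathbf y). \tag{1.2}
$$
They are used as follows.

- **Kernel norms.** Identity (1.1) bounds the estimated graph in advance, which controls the perturbation of the least-squares matrix.
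- **Kernel directions.** For unit vectors, the two terms on the right of (1.2) are orthogonal.
- **Graph.** For the two graph matrices, the inner product of difference and sum is $-\|\mathbf r\|^2$, by (1.1) again.

**Main contributions.**

1. *A short proof.* Theorem 3.3 is proved from these identities and one brief lemma, without any external result.
2. *Stronger bounds.* The factor $\sqrt Q$ disappears from two bounds and becomes at most $\sqrt2$ in the third. The factor $N$ improves to $\sqrt{N\Delta}$, where $\Delta$ is the maximal degree. The additive term in the graph bound is removed.
3. *A correction.* The graph bound printed in [1] has $v_{\min}^2$ where $v_{\min}^4$ is needed. Corollary 3.4 is the corrected theorem, and Section 4 refutes the printed form.

### 1.3 Related work

**Learning kernels and networks.** Kernel estimation from trajectories is developed in [3], and joint estimation with the network in [2, 4]. The estimator and the theorem studied here are due to [1], which contains the only earlier proof we know of. We keep its order of the three estimates and its splitting of a kernel into norm and direction.

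**Least-squares perturbation.** The end of part (i) of our proof is the classical argument for a perturbed consistent system; see Wedin [5]. Ling and Strohmer [6] apply least-squares perturbation theory to unknown scale factors in self-calibration.

**Orthogonality in norm inequalities.** The last step in the proof of Lemma 3.1 is the inner-product case of the Dunkl–Williams inequality [7]. Xu and Zikatanov [8] use Hilbert space geometry to remove an additive term created by the triangle inequality. That idea suggested part (iii) of our proof, although we do not use their result.

**Summary.** The tools are classical. Our contribution is to notice (1.1) for this estimator and to use it for both the kernel norms and the graph.

### 1.4 Notation

Stars mark true quantities and hats mark estimates. We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The *direction* of $\mathbf x\neq0$ is $\mathbf x/\|\mathbf x\|$.

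| Symbol | Meaning |
|---|---|
| $E$ | the edges, that is, the pairs with $a^*_{ij}>0$ |
| $E_q$ | the edges with $\kappa^*_{ij}=q$ |
| $\Delta\le N-1$ | the largest number of edges in a row of $\mathbf a^*$ |
| $z^*_{ij},\ \widehat z_{ij}$ | the norms of $\mathbf Z^*_{ij}$ and $\widehat{\mathbf Z}_{ij}$ |
| $z_{\min}$ | the minimum of $z^*_{ij}$ over $E$ |
| $v_q^*,\ \mathbf u_q^*$ | the norm and the direction of $\mathbf c^{*(q)}$ |

Section 2 recalls the estimator, Section 3 proves the bounds, and Section 4 tests them on an example. The one lemma is proved in Appendix A.

## 2 Factorization Algorithm

The input consists of $\widehat{\mathbf Z}$ and disjoint clusters $I_1,\dots,I_Q$ of pairs. Pairs outside the clusters are declared non-edges. The estimator of [1, Algorithm 4] is the following.

1. **Directions.** The center $\widehat{\mathbf u}_q$ of $I_q$ is the direction of $\sum_{(i,j)\in I_q}\widehat{\mathbf Z}_{ij}/\widehat z_{ij}$.
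2. **Norms.** Form the $N\times Q$ matrix with entries $\widehat A_{iq}=\sum_{j:(i,j)\in I_q}\widehat z_{ij}^{\,2}$. Let $\widehat{\boldsymbol\eta}$ minimize $\|\widehat{\mathbf A}\boldsymbol\eta-\mathbf 1_N\|$ over $\mathbb R^Q$, and put $\widehat v_q=\widehat\eta_q^{-1/2}$.
3. **Output.** Put $\widehat{\mathbf c}^{(q)}=\widehat v_q\widehat{\mathbf u}_q$. Put $\widehat a_{ij}=\widehat z_{ij}/\widehat v_q$ on $I_q$, and $\widehat a_{ij}=0$ outside the clusters.

Define $\mathbf A^*$ in the same way from $z^*_{ij}$ and $E_q$, and let $\eta_q^*=(v_q^*)^{-2}$. Since $z^*_{ij}=v^*_qa^*_{ij}$ on $E_q$, the definitions give
$$
(\mathbf A^*\boldsymbol\eta^*)_i=\|\mathbf a_i^*\|^2=1,\qquad 
(\widehat{\mathbf A}\widehat{\boldsymbol\eta})_i=\|\widehat{\mathbf a}_i\|^2. \tag{2.1}
$$
Finally, set
$$
v_{\min}=\min_q\{v_q^*,\widehat v_q\},\qquad v_{\max}=\max_q\{v_q^*,\widehat v_q\},\qquad 
\sigma_*=\sigma_{\min}(\mathbf A^*)=\min_{\|\mathbf x\|=1}\|\mathbf A^*\mathbf x\|.
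$$

**Remark 2.1 (Conventions).** We keep two conventions of [1]. The entries of $\widehat{\boldsymbol\eta}$ are positive, which the statement there presupposes by using $\widehat v_q$ in its hypotheses. *Correct assignments* means $I_q=E_q$ for all $q$, so that both the support and the labels are exact, as in the proof there.

## 3 Theoretical Guarantees

### 3.1 Separability

One geometric fact covers both individual rows and cluster centers. Appendix A derives it from (1.2).

**Lemma 3.1 (Directions).** *Suppose $\|\mathbf Z^*-\widehat{\mathbf Z}\|_{2,\infty}\le\varepsilon<z_{\min}$. Take any combination of the rows $\widehat{\mathbf Z}_{ij}$, $(i,j)\in E_q$, with nonnegative coefficients that are not all zero. It is nonzero, and its direction $\mathbf u$ satisfies*
$$
\|\mathbf u-\mathbf u_q^*\|\le\frac{\varepsilon}{z_{\min}-\varepsilon}.
$$

The main theorem assumes correct assignments, so its proof does not need the next proposition. We include it because the same lemma also gives the exact recovery criterion of [1, Propositions 4.6 and 4.7]. Let $\theta_{\min}$ be the smallest angle between $\mathbf u_p^*$ and $\mathbf u_q^*$ for $p\ne q$.

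**Proposition 3.2 (Type recovery).** *Suppose $\|\mathbf Z^*-\widehat{\mathbf Z}\|_{2,\infty}\le\varepsilon<z_0<z_{\min}-\varepsilon$, and put $\omega=\pi\varepsilon/(z_{\min}-\varepsilon)$. Suppose the pairs with $\widehat z_{ij}\ge z_0$ are partitioned into clusters so that rows in one cluster make angles less than $\theta_{\min}-\omega$, while centers of different clusters make angles greater than $\omega$. Then the clusters are exactly the nonempty sets $E_q$.*

**Proof.** We have $\widehat z_{ij}\le\varepsilon$ off $E$ and $\widehat z_{ij}\ge z_{\min}-\varepsilon$ on $E$, so the threshold selects $E$. An angle between unit vectors is at most $\pi/2$ times their distance. Hence every direction in Lemma 3.1 is within angle $\omega/2$ of $\mathbf u^*_q$. Rows of different types thus make angles at least $\theta_{\min}-\omega$, so each cluster contains only one type. Two clusters of the same type would then have centers within angle $\omega$, which is excluded. ∎

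### 3.2 Factorization

We prove the stability theorem in the following stronger form.

**Theorem 3.3 (Stability of the factorization).** *Suppose that the assignments are correct, that $\|\mathbf Z^*-\widehat{\mathbf Z}\|_{2,\infty}\le\varepsilon<z_{\min}$, and that*
$$
\beta:=2\sqrt{N\Delta}\,v_{\max}\,\varepsilon<\sigma_*.
$$
*Then, with $\gamma=\beta/(\sigma_*-\beta)$,*
$$
\|\boldsymbol\eta^*-\widehat{\boldsymbol\eta}\|\le\frac{\gamma}{v_{\min}^2}, \tag{3.1}
$$
$$
\max_q\|\Phi_q^*-\widehat\Phi_q\|_{L^2(\rho)}\le\frac{v_{\max}^3}{2v_{\min}^2}\,\gamma+\frac{v_{\max}\,\varepsilon}{z_{\min}-\varepsilon}, \tag{3.2}
$$
$$
\|\mathbf a^*-\widehat{\mathbf a}\|_F\le\frac{v_{\max}^4}{2v_{\min}^4}\sqrt{N\min(Q,2)}\;\gamma. \tag{3.3}
$$

**Proof.** The statement is invariant under multiplying $\mathbf c^*$, $\widehat{\mathbf Z}$ and $\varepsilon$ by a common positive number, so assume $v_{\min}=1$. Write $V=v_{\max}$ and
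$$
\mathbf h=\widehat{\boldsymbol\eta}-\boldsymbol\eta^*,\quad 
\mathbf r=\mathbf 1_N-\widehat{\mathbf A}\widehat{\boldsymbol\eta},\quad
\mathbf D=\widehat{\mathbf A}-\mathbf A^*,\quad 
\mathbf e=\widehat{\mathbf a}-\mathbf a^*,\quad 
\mathbf m=\widehat{\mathbf a}+\mathbf a^*.
$$
Note that $|\widehat z_{ij}-z^*_{ij}|\le\varepsilon$, and that $\mathbf e$ and $\mathbf m$ vanish off $E$.

**(i) Kernel norms.** The residual $\mathbf r$ is orthogonal to the range of $\widehat{\mathbf A}$. By (2.1),
$$
\|\mathbf a^*\|_F^2-\|\widehat{\mathbf a}\|_F^2=\langle\mathbf 1_N,\mathbf r\rangle=\|\mathbf r\|^2.
$$
This is (1.1), and it gives $\|\mathbf m\|_F\le2\|\mathbf a^*\|_F=2\sqrt N$. On each edge, $|\widehat z_{ij}^{\,2}-z_{ij}^{*2}|\le\varepsilon Vm_{ij}$. Cauchy–Schwarz in each row therefore gives
$$
\|\mathbf D\mathbf x\|\le\varepsilon V\sqrt\Delta\,\|\mathbf m\|_F\|\mathbf x\|_\infty\le\beta\|\mathbf x\|_\infty\qquad(\mathbf x\in\mathbb R^Q).
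$$
The orthogonal vectors $\widehat{\mathbf A}\mathbf h$ and $\mathbf r$ sum to $-\mathbf D\boldsymbol\eta^*$, and $\|\boldsymbol\eta^*\|_\infty\le1$. So both have norm at most $\beta$, and
$$
\sigma_*\|\mathbf h\|\le\|\widehat{\mathbf A}\mathbf h-\mathbf D\mathbf h\|\le\beta+\beta\|\mathbf h\|.
$$
Thus $\|\mathbf h\|\le\gamma$, which is (3.1).

**(ii) Kernels.** Define the relative errors
$$
\tau_q:=\frac{\widehat v_q-v_q^*}{\widehat v_q+v_q^*}=-\frac{h_q}{(1/\widehat v_q+1/v_q^*)^2}.
$$
Then $\|\boldsymbol\tau\|\le V^2\gamma/4$. By Lemma 3.1,
$$
\|\widehat{\mathbf c}^{(q)}-\mathbf c^{*(q)}\|\le 2V|\tau_q|+V\|\widehat{\mathbf u}_q-\mathbf u_q^*\|\le\frac{V^3\gamma}{2}+\frac{V\varepsilon}{z_{\min}-\varepsilon},
$$
which is (3.2).

**(iii) Graph.** Put $b=V^2\sqrt N\gamma/2$, so that $2\sqrt N\|\boldsymbol\tau\|\le b$. By (2.1), $\sigma_*\sqrt Q/V^2\le\sigma_*\|\boldsymbol\eta^*\|\le\sqrt N$, and hence $\beta\le\gamma\sigma_*\le2b/\sqrt Q$. On $E_q$, the product rule (1.2) gives
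$$
|e_{ij}+\tau_qm_{ij}|=\frac{2|\widehat z_{ij}-z_{ij}^*|}{\widehat v_q+v_q^*}\le\varepsilon.
$$
There are at most $N\Delta$ edges, and $\sqrt{N\Delta}\,\varepsilon\le\beta/2\le b/\sqrt Q$. So for every real $t$,
$$
\|\mathbf e+t\mathbf m\|_F\le\frac b{\sqrt Q}+2\sqrt N\max_q|\tau_q-t|. \tag{3.4}
$$
Take $t$ midway between the smallest and the largest $\tau_q$. The maximum in (3.4) is then zero if $Q=1$, and at most $\|\boldsymbol\tau\|/\sqrt2$ otherwise. In both cases the right side is at most $\sqrt{\min(Q,2)}\,b$.

By (1.1), $\langle\mathbf e,\mathbf m\rangle_F=-\|\mathbf r\|^2$. Since $2t\le2\max_q\tau_q\le V-1$ and $\|\mathbf r\|\le\beta\le2b$, we obtain
$$
\|\mathbf e\|_F^2\le\|\mathbf e+t\mathbf m\|_F^2+2t\|\mathbf r\|^2\le\big(\min(Q,2)+4(V-1)\big)b^2\le\min(Q,2)\,V^4b^2.
$$
The last step uses $1+4(V-1)\le V^4$. This is (3.3). ∎

In particular, we recover the theorem of [1].

**Corollary 3.4 ([1, Theorem 4.13], with one exponent corrected).** *Suppose that the assignments are correct, that $\sigma_*>0$, and that*
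$$
\|\mathbf Z^*-\widehat{\mathbf Z}\|_{2,\infty}<\varepsilon<\min\Big(\sqrt2,\ \frac{\sigma_*}{3Nv_{\max}},\ v_{\max},\ (2-\sqrt2)z_{\min}\Big).
$$
*Put*
$$
\Gamma=\frac{\sqrt Q\,N(2v_{\max}+\varepsilon)\varepsilon}{\sigma_*-N(2v_{\max}+\varepsilon)\varepsilon}.
$$
*Then (3.1) and (3.2) hold with $\Gamma$ in place of $\gamma$, and*
$$
\|\mathbf a^*-\widehat{\mathbf a}\|_F\le\frac{\varepsilon}{v_{\min}}+\frac{v_{\max}^4}{2v_{\min}^4}\sqrt N\,\Gamma. \tag{3.5}
$$

**Proof.** We have $\beta\le N(2v_{\max}+\varepsilon)\varepsilon<3Nv_{\max}\varepsilon<\sigma_*$. So Theorem 3.3 applies, and $\sqrt Q\,\gamma\le\Gamma$. ∎

For $Q\ge3$, taking $t=0$ in (3.4) already gives (3.5), because $1+Q^{-1/2}\le\sqrt Q$. The rest of part (iii) is needed in the corollary only to reach the exact constant for $Q\le2$.

Theorem 3.3 also quantifies the benefit of sparsity. If $v_{\min}$ and $v_{\max}$ are of order one, $\sigma_*$ is of order $\sqrt N$, and $\beta\le\sigma_*/2$, then the relative graph error $\|\mathbf a^*-\widehat{\mathbf a}\|_F/\sqrt N$ is $O(\sqrt\Delta\,\varepsilon)$, uniformly in $N$.

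**Remark 3.5 (The corrected exponent).** The first two bounds of Corollary 3.4 are exactly those of [1]. The third is printed there with $v_{\min}^2$ in place of $v_{\min}^4$. A factor $v_{\min}^{-2}$ is lost in the last substitution of that proof, and the small-$\varepsilon$ formula following the theorem in [1] does have $v_{\min}^4$. The printed form follows from (3.5) whenever $v_{\min}\ge1$, but it is false in general.

**Remark 3.6 (Two steps of the earlier proof).** In [1], the estimate for a row of $\mathbf A^*-\widehat{\mathbf A}$ produces two factors $\sqrt{N-1}$, of which only one is retained. The graph estimate replaces $\|\mathbf Z^*-\widehat{\mathbf Z}\|_F$ by $\varepsilon$, which bounds only the $(2,\infty)$-norm. Our proof uses neither step, so the stated dependence on $N$ is nevertheless valid.

## 4 Example

Let $N$ be even and $Q=K=1$. Take $a^*_{ij}=(N-1)^{-1/2}$ for $i\ne j$, and $c^*=s>0$. For $0<\delta<1$, put
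$$
\widehat Z_{ij}=\big(1+(-1)^i\delta\big)Z^*_{ij}.
$$
Then $\sigma_*=\sqrt Ns^2$ and $\|\mathbf Z^*-\widehat{\mathbf Z}\|_{2,\infty}=s\delta/\sqrt{N-1}$. The least-squares solution is $\widehat\eta=\sum_i\widehat A_i/\sum_i\widehat A_i^2$, so
$$
v_{\min}=s,\qquad v_{\max}=\widehat v=\mu s,\qquad \mu^2=\frac{1+6\delta^2+\delta^4}{1+\delta^2}.
$$
Row $i$ of $\widehat{\mathbf a}$ is $\mu^{-1}(1+(-1)^i\delta)\,\mathbf a_i^*$. Hence
$$
\|\mathbf a^*-\widehat{\mathbf a}\|_F=\frac{\sqrt N}{\mu}\sqrt{\delta^2+(\mu-1)^2}\ge\frac{\sqrt N\,\delta}{\mu}. \tag{4.1}
$$

### 4.1 The printed exponent fails

Take $N=2$, $s=\delta=0.1$ and $\varepsilon=0.011$. Then $1<\mu<1.025$. The hypotheses of Corollary 3.4 hold, since the row error is $0.01$, $z_{\min}=0.1$ and $\sigma_*/(3Nv_{\max})>0.022$.

Here $\Gamma<0.51$, so the printed bound is
$$
\frac{\varepsilon}{v_{\min}}+\frac{v_{\max}^4}{2v_{\min}^2}\sqrt2\,\Gamma<0.115.
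$$
By (4.1), the graph error exceeds $0.137$.

### 4.2 The new graph bound is sharp for one type

Fix any even $N$, take $\varepsilon=s\delta/\sqrt{N-1}$, and let $\delta\to0$. The right side of (3.3) equals $\mu^5\sqrt N\delta/(1-2\mu\delta)$. Its ratio to the error in (4.1) tends to $1$. Thus the constant in (3.3) cannot be lowered when $Q=1$.

## 5 Conclusion

The residual of the least-squares step in [1] records how far each row of the estimated graph is from unit length. Its orthogonality therefore controls the graph as well as the kernel norms. With the product rule, this proves the stability theorem, with the corrected exponent and with constants that depend on the degree of the network. The argument is deterministic and applies to any estimate of the embedding with small row errors.

## Appendix A. Geometry Fact

**Proof of Lemma 3.1.** Put $\delta=\varepsilon/z_{\min}<1$. The points $\widehat{\mathbf Z}_{ij}/z^*_{ij}$, $(i,j)\in E_q$, lie in the closed ball of radius $\delta$ about $\mathbf u_q^*$. A positive multiple of the given combination is a convex combination of these points, so it also lies in the ball. It therefore has the form $s\mathbf u$ with $\|\mathbf u\|=1$ and $s\ge1-\delta>0$. Since $\mathbf u-\mathbf u_q^*$ is orthogonal to $\mathbf u+\mathbf u_q^*$, (1.2) gives
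$$
\delta\ge\|s\mathbf u-\mathbf u_q^*\|\ge\frac{s+1}{2}\,\|\mathbf u-\mathbf u_q^*\|\ge(1-\delta)\|\mathbf u-\mathbf u_q^*\|.
$$
Finally, $\delta/(1-\delta)=\varepsilon/(z_{\min}-\varepsilon)$. ∎
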